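\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ltot}{\ell_{\mathrm{tot}}}

\title{One Buffer or Many? A Short Proof of the QoE Capacity Theorem for Real-Time Wireless Video Under Brownian Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the capacity theorem of Hsieh, Liu, and Hou for the quality of experience (QoE) of real-time wireless video. The setting is theirs: all links have the same reliability, the total bitrate does not exceed the channel capacity, and interruptions are measured in the Brownian approximation, which is defined for policies with fluid and diffusion limits. The theorem says that positive targets for the interrupt rates are feasible exactly when their sum is at least the interrupt rate of one pooled buffer, and that the weighted largest deficit (WLD) policy then meets them. We prove necessity by adding the clients' buffer constraints directly in the limit. For sufficiency, we observe that WLD never serves a client who is ahead of its share. Looking back to the last time a client was not ahead shows that its lead grows at most logarithmically. This replaces the Lyapunov drift and Markov chain analysis of the original proof.
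\end{abstract}

\section{Introduction}
\label{sec:intro}

A viewer of a live video wants both a small \emph{playback latency} and few \emph{video interruptions}. On an unreliable wireless link these goals conflict, since a short latency leaves little time for retransmissions. When several clients share an access point (AP), the AP must also decide whose packets to send.

Hsieh, Liu, and Hou~\cite{HLH} determined the resulting trade-off under a Brownian approximation. Suppose that every transmission succeeds with probability $p$, the total bitrate is at most $p$, and $N$ clients share a latency budget $\ltot>0$. Their main result~\cite[Theorems 5 and 6]{HLH} is that positive interrupt rates $\delta_1,\dots,\delta_N$ are feasible if and only if
\begin{equation}
\frac1p\sum_{n=1}^N\delta_n\ \ge\ d^*(\ltot), \label{eq:capacity}
\end{equation}
and that the WLD policy achieves every such tuple. Here $d^*(\ltot)$ is the loss rate of a single two-sided reflected Brownian motion.

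The original proof of necessity starts with an inequality for the slotted system. It repeats that inequality for a sequence of rescaled systems, and passes to a stochastic ordering of the limits through continuity of the reflection map and a Skorokhod representation. The original proof of sufficiency sorts the clients, computes the drift of a quadratic Lyapunov function, applies Foster's criterion, and deduces state-space collapse from positive recurrence. We prove the same theorem, under the same assumptions, more directly:

\begin{itemize}
\item \textbf{Necessity.} The sum of the clients' buffers is one way of operating a pooled buffer, and reflection is the cheapest way. One deterministic lemma, proved in full and applied once to the limit paths, gives a sample-path inequality. No reflected process is rescaled or passed to a limit.
\item \textbf{Sufficiency.} One inequality bounds the lead of a client under WLD by an increment of a one-dimensional random walk with negative drift. Hoeffding's inequality then gives state-space collapse with an almost sure $O(\log t)$ error. No Markov chain appears, so irrational weights and history-dependent tie-breaking need no extra care.
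\end{itemize}

Both arguments treat the heavy-traffic and under-loaded regimes together, and neither uses a result proved in~\cite{HLH}. As in that paper, the theorem concerns the approximating processes. We make no claim about the error of the approximation.

Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:model} recalls the model. Section~\ref{sec:buffer} proves the deterministic lemma. Necessity is proved in Section~\ref{sec:brownian} and sufficiency in Section~\ref{sec:policy}. Section~\ref{sec:latency} includes the classical evaluation of $d^*(\ltot)$ for completeness, and Section~\ref{sec:conclusion} closes with a summary.

\section{Related Work}
\label{sec:related}

\noindent\textbf{Brownian approximation for QoE.}
The model, the WLD policy, and the theorem are due to Hsieh, Liu, and Hou~\cite{HLH}, who built on work for on-demand video~\cite{HH17,HH18}. We keep their plan of a pooled lower bound matched through state-space collapse, as well as their final scaling step. We know of no other proof of their theorem. Later analyses of deficit policies by Guo \emph{et al.}~\cite{Guo} and by Wang and Hou~\cite{WH} also use quadratic Lyapunov functions and positive recurrence. They treat richer channel models, which we do not consider.

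\smallskip
\noindent\textbf{Two-sided reflection.}
The reflection map and the long-run loss rate of reflected Brownian motion are classical~\cite{Harrison,Whitt}. The minimality property in Lemma~\ref{lem:min} is also known; see \L ochowski~\cite{Loch} and Mi\l o\'s~\cite{Milos} for closely related statements about truncated variation. Our proof is a continuous-time form of the first-violation argument that~\cite[Appendix A.2]{HLH} uses in discrete time. Adding buffers to obtain a one-dimensional problem is the standard workload reduction of Brownian control, used for finite buffers by Atar and Shifrin~\cite[Proposition 2.1]{AS}.

\smallskip
\noindent\textbf{State-space collapse.}
Looking back to the last time a queue or an imbalance was small is an old device, familiar from the work of Loynes~\cite{Loynes} and Reiman~\cite{Reiman}. Singh, Hou, and Kumar~\cite{SHK} study the sample paths of debt-based wireless policies by drift estimates. Sharifnassab, Tsitsiklis, and Golestani~\cite{STG} derive collapse from fluctuation bounds for general Max-Weight policies. Our contribution is to show that, for WLD, the look-back applied to one client at a time is enough.

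\section{Model and Problem Formulation}
\label{sec:model}

This section recalls the model of~\cite{HLH} and fixes notation.

\subsection{Network and Channel Model}

An AP serves clients $1,\dots,N$ in slots $t=1,2,\dots$. In each slot, a scheduling policy selects exactly one client on the basis of the past. If no video packet is waiting for that client, a dummy packet is sent. The transmission succeeds with probability $p\in(0,1]$, independently of the past and of the selected client. Thus the success indicators $\xi_1,\xi_2,\dots$ are i.i.d.\ Bernoulli$(p)$ under every policy. We write
\[
M(t):=\sum_{i=1}^t(\xi_i-p),
\]
and we let $A_n(t)$ and $U_n(t)$ count the video packets and the dummy packets delivered to client $n$ in the first $t$ slots.

\subsection{Real-Time Video Streams}

Stream $n$ produces packets periodically at rate $\lambda_n>0$. Each packet is due $\ell_n/\lambda_n$ slots after it is produced, so the client holds between $0$ and $\ell_n$ unplayed packets. A packet that misses its deadline is dropped and causes an interruption. Let $D_n(t)$ count these interruptions. As in~\cite{HLH}, we assume throughout that the network is not over-loaded:
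\begin{equation}
\varepsilon:=1-\frac1p\sum_{n=1}^N\lambda_n\ \ge\ 0. \label{eq:load}
\end{equation}
The case $\varepsilon=0$ is the \emph{heavy-traffic} regime, and $\varepsilon>0$ is the \emph{under-loaded} regime.

Define the surplus of client $n$ and the normalized total surplus by
\[
Z_n(t):=A_n(t)+U_n(t)-\lambda_nt,\qquad Z(t):=\frac1p\sum_{n=1}^NZ_n(t).
\]
We extend $M$, $Z_n$, and $Z$ to real $t\ge0$ by linear interpolation.\footnote{In~\cite{HLH}, $Z_n$ is a step function with the number of elapsed deadlines in place of $\lambda_nt$. The two versions differ by a bounded amount, so their fluid and diffusion limits agree.} Every success goes to exactly one client, and therefore
\begin{equation}
pZ(t)=M(t)+p\varepsilon t \label{eq:total}
\end{equation}
under every policy.

\subsection{Problem Formulation}

Given a tuple $(\ltot,\delta_1,\dots,\delta_N)$, the AP seeks latencies with $\sum_n\ell_n\le\ltot$ and a policy under which the long-run interrupt rate of each client $n$ is at most $\delta_n$. The tuples for which this can be done form the \emph{capacity region for QoE}. Definition~\ref{def:feasible} below makes this precise under the Brownian approximation.

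\section{Characterization of the Buffering Process}
\label{sec:buffer}

Up to rounding, the buffer of client $n$ holds $Z_n+D_n-U_n$ packets. Interruptions keep this quantity above $0$, and dummy packets keep it below $\ell_n$. This motivates the following deterministic construction.

Let $b>0$, and let $z:[0,\infty)\to\mathbb R$ be continuous with $z(0)=0$. The \emph{reflection of $z$ on $[0,b]$} is the pair $(D,U)$ that solves
\begin{equation}
D(t)=\sup_{0\le\tau\le t}\big(U(\tau)-z(\tau)\big)^+,\qquad
U(t)=\sup_{0\le s\le t}\big(z(s)+D(s)-b\big)^+. \label{eq:reflect}
\end{equation}
It is classical that this definition makes sense~\cite[Section 2.4]{Harrison},~\cite[Section 14.8]{Whitt}. Precisely, (\ref{eq:reflect}) has a unique solution, which is continuous, starts at $(0,0)$, and on each $[0,t]$ is a measurable function of $z|_{[0,t]}$. Moreover, $D$ increases only when $z+D-U=0$, and $U$ only when $z+D-U=b$.

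Call $(d,u)$ a \emph{control for $z$ on $[0,b]$} if $d$ and $u$ are non-negative, non-decreasing functions with
\[
0\le z(t)+d(t)-u(t)\le b\qquad\text{for all }t\ge0.
\]
By (\ref{eq:reflect}), the reflection is a control. No other control has fewer interruptions.

\begin{lemma}
\label{lem:min}
Let $z$ and $b$ be as above. If $(D,U)$ is the reflection and $(d,u)$ is any control for $z$ on $[0,b]$, then $D(t)\le d(t)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Suppose not, and let $t_0:=\inf\{t:D(t)>d(t)\}$. Choose $t\ge t_0$ with $D(t)>d(t)$, so close to $t_0$ that any two values of $z$ on $[t_0,t]$ differ by at most $b/2$. By (\ref{eq:reflect}),
\[
D(t)=\sup_{0\le s\le\tau\le t}\max\big\{0,\ -z(\tau),\ D(s)+z(s)-b-z(\tau)\big\}.
\]
The first two entries are at most $d(t)$. If $s\ge t_0$, the third is at most $D(t)-b/2$. If $s<t_0$, then $D(s)\le d(s)$, so the third is at most
\[
u(s)-z(\tau)\le u(\tau)-z(\tau)\le d(\tau)\le d(t).
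\]
Hence $D(t)\le\max\{d(t),\,D(t)-b/2\}<D(t)$, a contradiction.
\end{proof}

\section{The Brownian Approximation}
\label{sec:brownian}

We now define the approximating processes of~\cite{HLH} and prove that (\ref{eq:capacity}) is necessary.

\subsection{The Approximating Processes}
\label{sec:approx}

Call a policy \emph{regular} if its fluid and diffusion limits exist. That is, for each $n$, the ratio $Z_n(t)/t$ converges almost surely to a constant $\overline Z_n$, and the processes
\[
\widehat Z_n^{(k)}(t):=\frac{Z_n(kt)-kt\,\overline Z_n}{\sqrt k}
\]
converge in distribution in $C[0,\infty)$ to some process $\widehat Z_n$ as $k\to\infty$. In~\cite{HLH}, policies are assumed ergodic in order to obtain these limits. We use only their existence, without which the approximation is undefined.

For a regular policy and real latencies $\ell_n>0$, put
\[
Z_n^*(t):=\overline Z_n\,t+\widehat Z_n(t),
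\]
and let $(D_n^*,U_n^*)$ be the reflection of $Z_n^*$ on $[0,\ell_n]$. The process $D_n^*$ is the Brownian approximation of $D_n$.

\begin{definition}
\label{def:feasible}
A tuple $(\ltot,\delta_1,\dots,\delta_N)$ is \emph{feasible under the Brownian approximation} if, for some regular policy and some latencies with $\sum_n\ell_n\le\ltot$, each client satisfies $\limsup_{t\to\infty}D_n^*(t)/t\le\delta_n$ almost surely.
\end{definition}

This definition involves only the law of each $Z_n^*$, so we are free to couple these processes. The $N$ sequences $\widehat Z_n^{(k)}$ are tight and hence converge jointly along a subsequence. We take $(\widehat Z_1,\dots,\widehat Z_N)$ to be such a joint limit. By (\ref{eq:total}) and the strong law of large numbers, $\sum_n\overline Z_n=p\varepsilon$, and so $\sum_n\widehat Z_n^{(k)}(t)=M(kt)/\sqrt k$. By Donsker's theorem~\cite[Chapter 4]{Whitt}, the last process converges in distribution to a driftless Brownian motion with variance $p(1-p)$. Thus, under every regular policy,
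\begin{equation}
Z^*:=\frac1p\sum_{n=1}^NZ_n^* \label{eq:Zstar}
\end{equation}
is a Brownian motion with drift $\varepsilon$ and variance $\sigma^2:=1/p-1$.

For $\ltot>0$, let $(D^*,U^*)$ be the reflection of $Z^*$ on $[0,\ltot/p]$. This is the pooled buffer, and the constant in (\ref{eq:capacity}) is its loss rate
\begin{equation}
d^*(\ltot):=\lim_{t\to\infty}\frac{D^*(t)}{t}. \label{eq:dstar}
\end{equation}
The limit exists almost surely and is a constant independent of the policy. Proposition~\ref{prop:rate} recalls the proof of this classical fact, which does not use the theorems below.

\subsection{A Necessary Condition for Feasibility}

\begin{theorem}
\label{thm:necessary}
Under any regular policy with $\sum_n\ell_n\le\ltot$, every sample path satisfies
\[
D^*(t)\le\frac1p\sum_{n=1}^ND_n^*(t)\qquad\text{for all }t\ge0.
\]
Consequently, every tuple that is feasible under the Brownian approximation satisfies (\ref{eq:capacity}).
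\end{theorem}

\begin{proof}
Add the $N$ inequalities $0\le Z_n^*+D_n^*-U_n^*\le\ell_n$ and divide by $p$. By (\ref{eq:Zstar}), the pair $\big(\frac1p\sum_nD_n^*,\ \frac1p\sum_nU_n^*\big)$ is a control for $Z^*$ on $[0,\ltot/p]$. Lemma~\ref{lem:min} gives the inequality. Dividing it by $t$ and taking the limit superior gives (\ref{eq:capacity}).
\end{proof}

\section{QoE-Optimality of the WLD Policy}
\label{sec:policy}

It remains to show that WLD achieves every positive tuple that satisfies (\ref{eq:capacity}).

\subsection{Scheduling Policy}

The policy depends only on the ratios of its weights, so we normalize them.

\begin{quote}
\textbf{Weighted Largest Deficit (WLD)~\cite{HLH}.} Fix weights $\beta_n>0$ with $\sum_n\beta_n=1$.
\begin{enumerate}
\item Give client $n$ the latency $\ell_n=\beta_n\ltot$.
\item In slot $t+1$, serve any client whose weighted deficit $-Z_n(t)/\beta_n$ is largest.
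\end{enumerate}
\end{quote}

\subsection{Proof of QoE-Optimality}

Define the \emph{lead} of client $n$ over its share of the total surplus by
\[
E_n(t):=Z_n(t)-\beta_n\,pZ(t).
\]
The leads start at zero and always sum to zero. State-space collapse is the statement that they stay small.

\begin{theorem}
\label{thm:collapse}
Assume (\ref{eq:load}). Under WLD, with any positive weights and any tie-breaking rule, $|E_n(t)|=O(\log t)$ almost surely as $t\to\infty$, for every $n$. Consequently, WLD is regular and $Z_n^*=p\beta_nZ^*$.
\end{theorem}

\begin{proof}
The smallest of the numbers $Z_m(t)/\beta_m$ is at most their weighted average $\sum_m\beta_m\big(Z_m(t)/\beta_m\big)=pZ(t)$. Hence \emph{a client with $E_n(t)>0$ is not served in slot $t+1$.}

Fix $n$ and an integer $t\ge1$, and let $s$ be the last integer in $[0,t]$ with $E_n(s)\le0$. Among the slots $s+1,\dots,t$, client $n$ can be served only in the first, so $Z_n(t)-Z_n(s)\le1-\lambda_n(t-s)$. Also, $pZ(t)-pZ(s)\ge M(t)-M(s)$ by (\ref{eq:load}) and (\ref{eq:total}). Therefore
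\begin{equation}
E_n(t)\le1-\lambda_n(t-s)+\beta_n\big(M(s)-M(t)\big). \label{eq:lookback}
\end{equation}

For fixed integers $0\le r<t$ and $x\ge0$, Hoeffding's inequality~\cite{Hoeffding} states that
\[
\mathbb P\big[M(r)-M(t)>x\big]\le e^{-2x^2/(t-r)}.
\]
At $x=\sqrt{2(t-r)\log t}$ the right side is $t^{-4}$, which is summable over all pairs $r<t$. By the Borel--Cantelli lemma, almost surely $M(r)-M(t)\le\sqrt{2(t-r)\log t}$ for all large $t$ and all $r\le t$. Taking $r=s$ in (\ref{eq:lookback}), and using $\beta_n\le1$ and the AM--GM inequality, we get
\[
E_n(t)\le1-\lambda_n(t-s)+\sqrt{2(t-s)\log t}\le1+\frac{\log t}{2\lambda_n}
\]
for all large $t$. Since $E_n=-\sum_{m\ne n}E_m$, these upper bounds give $|E_n(t)|=O(\log t)$. The estimate extends to real $t$ by interpolation.

Finally, $Z_n=p\beta_nZ+E_n$ and (\ref{eq:total}) give $\overline Z_n=p\beta_n\varepsilon$ and
\[
\widehat Z_n^{(k)}(t)=\beta_n\frac{M(kt)}{\sqrt k}+\frac{E_n(kt)}{\sqrt k}.
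\]
Almost surely, the last term tends to zero uniformly on bounded intervals. By Donsker's theorem, the processes $\widehat Z_n^{(k)}$ converge jointly to the multiples $\beta_nW$ of one Brownian motion $W$. Thus WLD is regular, and $Z_n^*(t)=\beta_n\big(p\varepsilon t+W(t)\big)=p\beta_nZ^*(t)$.
\end{proof}

We can now prove the main result of~\cite{HLH}, which is stated there as Theorems 5 and 6.

\begin{theorem}[Hsieh, Liu, and Hou]
\label{thm:main}
Suppose that $\sum_n\lambda_n\le p$, $\ltot>0$, and $\delta_n>0$ for all $n$. Then $(\ltot,\delta_1,\dots,\delta_N)$ is feasible under the Brownian approximation if and only if $\frac1p\sum_n\delta_n\ge d^*(\ltot)$. In that case, WLD with $\beta_n=\delta_n/\sum_m\delta_m$ satisfies, almost surely and for every $n$,
\begin{equation}
\lim_{t\to\infty}\frac{D_n^*(t)}{t}=\frac{p\,\delta_n}{\sum_m\delta_m}\,d^*(\ltot)\le\delta_n. \label{eq:achieve}
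\end{equation}
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{thm:necessary}. Under WLD, $\ell_n=p\beta_n\cdot(\ltot/p)$, and $Z_n^*=p\beta_nZ^*$ by Theorem~\ref{thm:collapse}. The equations (\ref{eq:reflect}) are preserved when $z$, $b$, $D$, and $U$ are multiplied by the same positive constant. Hence
\begin{equation}
D_n^*=p\beta_nD^*. \label{eq:share}
\end{equation}
With the stated weights, (\ref{eq:dstar}) gives the equality in (\ref{eq:achieve}), and (\ref{eq:capacity}) gives the inequality.
\end{proof}

\begin{remark}
We never estimate directly how far a client can fall behind, which would require comparing it with its competitors. A client who is ahead receives no service, so its lead evolves in the same way whichever competitor is served. The identity $\sum_nE_n=0$ then supplies the other side of the bound.
\end{remark}

\section{Dependence on the Playback Latency}
\label{sec:latency}

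For completeness, we verify that the limit (\ref{eq:dstar}) exists and record its value. Both the formula and its derivation by It\^o's formula are classical~\cite[Chapter 5]{Harrison}.

\begin{proposition}
\label{prop:rate}
Assume (\ref{eq:load}) and $\ltot>0$. The limit (\ref{eq:dstar}) exists almost surely. It is $0$ if $p=1$. If $p<1$, then
\[
d^*(\ltot)=
\begin{cases}
\dfrac{1-p}{2\ltot}, & \varepsilon=0,\\[2ex]
\dfrac{\varepsilon}{\exp\big(2\varepsilon\ltot/(1-p)\big)-1}, & \varepsilon>0.
\end{cases}
\]
\end{proposition}

\begin{proof}
If $p=1$, then $Z^*(t)=\varepsilon t$. The pair $(0,Z^*)$ is then a control, so $D^*=0$ by Lemma~\ref{lem:min}.

Let $p<1$. Put $b:=\ltot/p$ and $g(y):=\int_0^ye^{2\varepsilon x/\sigma^2}dx$, and choose $f$ with $f'(x)=-g(b-x)$. Then
\[
\tfrac12\sigma^2f''+\varepsilon f'=\tfrac12\sigma^2,\qquad f'(0)=-g(b),\qquad f'(b)=0.
\]
The process $B^*:=Z^*+D^*-U^*$ stays in $[0,b]$. Since $D^*$ increases only when $B^*=0$, and $U^*$ only when $B^*=b$, It\^o's formula gives
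\[
f(B^*(t))-f(0)=\tfrac12\sigma^2t-g(b)D^*(t)+\int_0^tf'(B^*(s))\,d\big(Z^*(s)-\varepsilon s\big).
\]
The left side is bounded. The stochastic integral has a bounded integrand, so it is $o(t)$ almost surely by the strong law for martingales. Hence $D^*(t)/t\to\sigma^2/(2g(b))$, which is the stated value.
\end{proof}

\begin{corollary}
Assume (\ref{eq:load}), $\ltot>0$, and $p<1$. Put $\varepsilon_n:=p\beta_n\varepsilon$ and $\sigma_n:=p\beta_n\sigma$. Under WLD, almost surely,
\[
\lim_{t\to\infty}\frac{D_n^*(t)}{t}=
\begin{cases}
\dfrac{\sigma_n^2}{2\ell_n}, & \varepsilon=0,\\[2ex]
\dfrac{\varepsilon_n}{\exp\big(2\varepsilon_n\ell_n/\sigma_n^2\big)-1}, & \varepsilon>0.
\end{cases}
\]
\end{corollary}

\begin{proof}
The identity (\ref{eq:share}) holds for any weights. Combine it with Proposition~\ref{prop:rate}, using $\ell_n=\beta_n\ltot$ and $p\sigma^2=1-p$.
\end{proof}

Letting $\ell_n\to\infty$ with the weights fixed recovers the two asymptotic rules of~\cite[Theorems 7 and 8]{HLH}.

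\section{Conclusion}
\label{sec:conclusion}

For equally reliable links that are not over-loaded, the QoE capacity theorem under the Brownian approximation follows from two sample-path facts. Separate buffers cannot do better than a pooled buffer, because their sum is a control for it. WLD makes each buffer a scaled copy of the pooled one in the limit, because it never serves a client who is ahead of its share.

\begin{thebibliography}{99}

\bibitem{AS}
R.~Atar and M.~Shifrin.
An asymptotic optimality result for the multiclass queue with finite buffers in heavy traffic.
arXiv:1412.6775, 2014.

\bibitem{Guo}
D.~Guo, K.~Nakhleh, I-H.~Hou, S.~Kompella, and C.~Kam.
AoI, timely-throughput, and beyond: A theory of second-order wireless network optimization.
arXiv:2407.15983, 2024.

\bibitem{Harrison}
J.~M.~Harrison.
\emph{Brownian Motion and Stochastic Flow Systems}.
Wiley, 1985.

\bibitem{Hoeffding}
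W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{HH17}
I-H.~Hou and P.-C.~Hsieh.
The capacity of QoE for wireless networks with unreliable transmissions.
\emph{Queueing Systems}, 87, 2017.

\bibitem{HH18}
P.-C.~Hsieh and I-H.~Hou.
Heavy-traffic analysis of QoE optimality for on-demand video streams over fading channels.
\emph{IEEE/ACM Transactions on Networking}, 26, 2018.

\bibitem{HLH}
P.-C.~Hsieh, X.~Liu, and I-H.~Hou.
Fresher content or smoother playback? A Brownian-approximation framework for scheduling real-time wireless video streams.
In \emph{Proc.\ ACM MobiHoc}, 2020. Version with appendices: arXiv:1911.00902.

\bibitem{Loch}
R.~M.~\L ochowski.
On pathwise uniform approximation of processes with c\`adl\`ag trajectories by processes with minimal total variation.
arXiv:1106.3199, 2011.

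\bibitem{Loynes}
R.~M.~Loynes.
The stability of a queue with non-independent inter-arrival and service times.
\emph{Proceedings of the Cambridge Philosophical Society}, 58:497--520, 1962.

\bibitem{Milos}
P.~Mi\l o\'s.
Exact representation of truncated variation of Brownian motion.
arXiv:1311.2415, 2013.

\bibitem{Reiman}
M.~I.~Reiman.
Some diffusion approximations with state space collapse.
In \emph{Modelling and Performance Evaluation Methodology}. Springer, 1984.

\bibitem{STG}
A.~Sharifnassab, J.~N.~Tsitsiklis, and S.~J.~Golestani.
Fluctuation bounds for the Max-Weight policy, with applications to state space collapse.
arXiv:1810.09180, 2018.

\bibitem{SHK}
R.~Singh, I-H.~Hou, and P.~R.~Kumar.
Pathwise performance of debt based policies for wireless networks with hard delay constraints.
In \emph{Proc.\ IEEE CDC}, 2013. arXiv:1309.3798.

\bibitem{WH}
L.~Wang and I-H.~Hou.
TSDM: A scheduling policy for joint throughput-AoI optimization in multichannel wireless networks.
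arXiv:2608.05348, 2026.

\bibitem{Whitt}
W.~Whitt.
\emph{Stochastic-Process Limits}.
Springer, 2002.

\end{thebibliography}
\end{document}
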